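\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MINMAX}{\textsc{Min-Max Dissatisfaction}}
\newcommand{\MINSUM}{\textsc{Min-Sum Dissatisfaction}}
\newcommand{\BEM}{\textsc{Bipartite Exact Matching}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\pre}{\operatorname{pred}}
\newcommand{\eps}{\varepsilon}

\title{Allocation with Individual Preference Graphs:\\
Dichotomies over Hereditary Classes\\ for Every Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the allocation model of Chiarelli et al., each agent describes her preferences
over indivisible items by a directed acyclic graph. Her dissatisfaction is the
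number of its vertices that cannot be reached from an item she receives.
We classify the complexity of minimizing total and maximum dissatisfaction for
every fixed number $k\ge 2$ of agents and every hereditary class of preference
graphs. If the class contains all disjoint unions of two-leaf out-stars, then the
min-sum problem is NP-hard for $k\ge3$ and the min-max problem is NP-hard for
$k\ge2$. For every other hereditary class, the first problem is solvable in
polynomial time and the second in randomized polynomial time. The min-sum problem
with two agents has a different boundary, given by exactly three minimal hard
classes. The algorithms rest on an Erd\H{o}s--P\'osa-type theorem for partial
orders, which reduces an instance to polynomially many instances with forest-like
preferences. We also prove that the min-max algorithms can be made deterministic
for all fixed $k$ if and only if bipartite exact matching is in P, and that the
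min-max problem is W[1]-hard in $k$ even when the union of the preference graphs
consists of disjoint paths.
\end{abstract}

\section{Introduction}

Indivisible items are often divided among a few parties. An estate may consist of
hundreds of objects and have only three heirs. Each heir can compare some of the
objects, but can hardly be asked to rank or to price all of them. Chiarelli,
Dallard, Darmann, Lendl, Milani\v{c}, Mur\v{s}i\v{c}, Pferschy, and
Piva\v{c}~\cite{source} proposed a model for this kind of partial information.
Each agent submits a \emph{preference graph}, a directed acyclic graph on the items
she wants, with arcs pointing from better to worse items. A wanted item counts
towards her \emph{dissatisfaction} unless she receives it or something she prefers
to it. The problems \MINSUM{} and \MINMAX{} ask for an allocation in which the sum,
respectively the maximum, of the agents' dissatisfaction values is small.

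The stated aim of~\cite{source} is to locate the border between easy and hard
classes of preference graphs. Both problems are shown there to be NP-complete for
two agents, and algorithms are given for several particular shapes, among them
paths, directed matchings, and unions of out-stars. The paper closes by asking
whether its two-agent algorithms extend to more agents, and which other graph
structures are tractable.

\medskip
We determine the border for every fixed number of agents and every
\emph{hereditary} class, that is, every class closed under isomorphism and taking
induced subgraphs. Four graphs on three vertices describe it:
\begin{center}
\begin{tabular}{lll}
$\Lambda$ & the two-leaf out-star & with arcs $(r,a),(r,b)$,\\
$Q_1$ & the two-leaf in-star & with arcs $(u,z),(w,z)$,\\
$Q_2$ & the path & with arcs $(u,w),(w,z)$,\\
$Q_3$ & the transitive triangle & with arcs $(u,w),(w,z),(u,z)$.
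\end{tabular}
\end{center}
We write $G+H$ for a disjoint union and $sG$ for $s$ disjoint copies of $G$.

\begin{theorem}\label{th:main}
Fix $k\ge2$ and a hereditary class $\mathcal G$ of directed acyclic graphs.
Consider instances with $k$ agents whose preference graphs all belong to
$\mathcal G$.
\begin{enumerate}[(a)]
\item For $k\ge3$, \MINSUM{} is solvable in polynomial time if
$s\Lambda\notin\mathcal G$ for some $s$, and is NP-hard otherwise.
\item For $k=2$, \MINSUM{} is solvable in polynomial time if, for some $s$, none of
$s(\Lambda+Q_1)$, $s(\Lambda+Q_2)$, $s(\Lambda+Q_3)$ belongs to $\mathcal G$, and
is NP-hard otherwise.
\item \MINMAX{} is solvable in randomized polynomial time, with one-sided error, if
$s\Lambda\notin\mathcal G$ for some $s$, and is NP-hard otherwise.
\end{enumerate}
\end{theorem}

The conditions in the theorem say that one of two parameters is bounded on
$\mathcal G$. These are the \emph{fork number} $\varphi$ and the \emph{mixed
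number} $\mu\le\varphi$, defined in Section~\ref{sec:framework}.
Table~\ref{tab:overview} restates the classification in these terms.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Hereditary class & \textsc{Min-Sum}, $k=2$ & \textsc{Min-Sum}, $k\ge3$ &
\textsc{Min-Max}, $k\ge2$\\
\hline
$\varphi$ bounded & P (Thm~\ref{th:forks}) & P (Thm~\ref{th:forks}) &
RP (Thm~\ref{th:forks})\\
\hline
$\varphi$ unbounded, $\mu$ bounded & P (Thm~\ref{th:two}) &
NPh (Thm~\ref{th:hard3}) & NPh (Thm~\ref{th:hardmax})\\
\hline
$\mu$ unbounded & NPh (Thm~\ref{th:hard2}) & NPh (Thm~\ref{th:hard3}) &
NPh (Thm~\ref{th:hardmax})\\
\hline
\end{tabular}
\caption{The classification for a fixed number $k$ of agents. ``NPh'' stands for
NP-hard and ``RP'' for randomized polynomial time with one-sided error.}
\label{tab:overview}
\end{table}

The tractable side is much larger than the known examples suggest. For instance,
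every interval order~\cite{fishburn} has fork number at most one. This covers
rankings with ties, semiorders, and all preferences obtained by giving each item a
range of possible values and comparing two items when their ranges are disjoint.
The fork number is also bounded on in-forests, on graphs of bounded width, and on
graphs with boundedly many vertices of out-degree at least two. For bounded fork
number and fixed $k$, our randomized algorithm finds all Pareto-optimal
dissatisfaction profiles. It therefore also handles objectives such as leximin or
the Nash product of the satisfaction values.

The main step is structural. We show that if the fork number is bounded, then every
bundle contains a bounded number of items such that, once everything they dominate
is removed, the rest of the bundle lies in an in-forest determined by these items.
The bound does not depend on the size of the graph, so the items can be guessed.
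For bounded mixed number we obtain a polynomial list of guesses, each of which
leaves an in-forest or a union of out-stars.

Several specific questions from~\cite{source} are answered along the way. On unions
of out-stars, \MINSUM{} is NP-complete for three agents and \MINMAX{} for two. On
directed matchings, \MINMAX{} is in RP for every fixed number of agents. The
conjecture that \MINMAX{} is not fixed-parameter tractable in the number of agents
plus the treewidth of the union of the graphs holds unless
$\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{th:w1}). Finally, removing the
randomization from Theorem~\ref{th:main}(c) for all $k$ is equivalent to solving
\BEM{} in deterministic polynomial time (Theorem~\ref{th:em}). A recent preprint of
Du~\cite{du} claims such an algorithm. We do not use it.

\paragraph{Related work}
The closest results are those of~\cite{source}. There, \MINSUM{} is solved for
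unions of paths, for a bounded total number of vertices of in- or out-degree above
one, and for two agents with unions of out-stars. \MINMAX{} is solved for paths and
for two agents with directed matchings. All these graph classes lie on the tractable
side of Theorem~\ref{th:main}. Some of those algorithms also allow an unbounded
number of agents, and others in~\cite{source} restrict the union of the graphs. We do not
classify these two settings. The follow-up papers~\cite{commonmax,commonsum}
treat agents who share one preference graph. We know of no earlier classification
over all hereditary classes for a fixed number of agents. On an in-forest,
satisfaction is a laminar concave function, so the min-sum problem in this base case
is covered by discrete convex analysis~\cite{murota}.

Our covering argument combines linear programming duality with $\eps$-nets, a scheme
that goes back to Alon and Kleitman~\cite{ak}. Bousquet and Thomass\'e~\cite{bt}
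use VC-dimension to obtain an Erd\H{o}s--P\'osa property for balls in graphs.
Covering all solutions by a few simple ``containers'' is an established approach to
independent set problems. Polynomial families are known for graphs without a large
induced matching~\cite{alekseev,balasyu} and for graphs without many pairwise
nonadjacent induced three-vertex paths~\cite{lozinmosca,galby}. Nikabadi and
Rz\k{a}\.zewski~\cite{nr} give quasipolynomial families for general patterns. Our
containers are an analogue for partial orders, where transitivity lets us keep the
families polynomial.

\medskip
Section~\ref{sec:framework} contains the definitions and
Section~\ref{sec:hard} the three NP-hardness results. The structure theorem is
proved in Section~\ref{sec:containers}. Sections~\ref{sec:forks} and~\ref{sec:two}
turn it into algorithms and complete the proof of Theorem~\ref{th:main}.
Section~\ref{sec:limits} concerns the limits of the min-max algorithm.

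\section{Formal framework}\label{sec:framework}

Preference graphs are finite, directed, and acyclic. In such a graph $G$ we write
$u\succeq v$, and say that $u$ \emph{dominates} $v$, if there is a path from $u$ to
$v$, possibly of length zero. If also $u\ne v$, we write $u\succ v$ and call $u$ a
\emph{predecessor} of $v$ and $v$ a \emph{successor} of $u$. For a vertex set $S$ let
\[
\suc[S]=\{v: u\succeq v\text{ for some }u\in S\},\qquad
\pre[S]=\{u: u\succeq v\text{ for some }v\in S\}.
\]
We omit braces around single vertices. Two vertices are \emph{comparable} if one
dominates the other, and a \emph{chain} is a set of pairwise comparable vertices. A
subset of $V(G)$ always carries the order $\succeq$ inherited from $G$.

An instance has a set $V$ of $n\ge2$ items, agents $1,\dots,k$, and a graph
$G_i=(V_i,A_i)$ with $V_i\subseteq V$ for each agent $i$. A subscript $i$ refers to
$G_i$. An \emph{allocation} $\pi$ consists of pairwise disjoint bundles
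$\pi(i)\subseteq V_i$. Agent $i$ \emph{holds} the items of $\pi(i)$ and
\emph{dominates} those of $\suc_i[\pi(i)]$. Her \emph{satisfaction} is
$|\suc_i[\pi(i)]|$ and her \emph{dissatisfaction} is
\[
\delta_\pi(i)=|V_i|-|\suc_i[\pi(i)]|.
\]
The \emph{profile} of $\pi$ is $(\delta_\pi(1),\dots,\delta_\pi(k))$. It is
\emph{Pareto-optimal} if it is componentwise minimal among all profiles.

\medskip
\noindent\MINSUM{} (respectively \MINMAX):

\noindent\textbf{Input:} An instance as above and an integer $d$.

\noindent\textbf{Question:} Does some allocation $\pi$ satisfy
$\sum_i\delta_\pi(i)\le d$ (respectively $\max_i\delta_\pi(i)\le d$)?

\medskip
Both problems are in NP. When they are restricted to a class $\mathcal G$,
membership of the graphs in $\mathcal G$ is a promise. Our algorithms also construct
optimal allocations.

\begin{definition}
A \emph{triple} is a set of three vertices. A \emph{fork} is a triple $\{r,a,b\}$
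with $r\succ a$, $r\succ b$, and $a,b$ incomparable. A \emph{funnel} is a triple
$\{u,w,z\}$ with $u\succ z$ and $w\succ z$; here $u$ and $w$ may be comparable. Two
vertex sets are \emph{separated} if no vertex of one is comparable with a vertex of
the other. In particular, separated sets are disjoint.

The \emph{fork number} $\varphi(G)$ is the largest number of pairwise separated
forks in $G$. The \emph{mixed number} $\mu(G)$ is the largest $s$ such that $G$ has
$2s$ pairwise separated triples, of which $s$ are forks and $s$ are funnels.
\end{definition}

Within a vertex set $W$, we call $y$ a \emph{parent} of $x$, and $x$ a \emph{child}
of $y$, if $y\succ x$ and no vertex of $W$ lies strictly between them. For
$X\subseteq W$ and $x\in W$,
\begin{equation}\label{eq:parent}
x\in\suc[X]\iff x\in X\text{ or some parent of $x$ in $W$ belongs to }\suc[X].
\end{equation}
In a \emph{fork-free} set, each vertex has at most one child, so the order is that
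of an in-forest. In a \emph{funnel-free} set, each vertex has at most one
predecessor, so the order is that of a union of out-stars and isolated vertices.

\medskip
\noindent\textbf{Example.}
An interval order has no two separated two-element chains~\cite{fishburn}, so its
fork number is at most one. For a second example, take any in-forest and any union of
out-stars, and add all arcs from the former to the latter. Two separated triples
must lie together in one of the two parts. Hence $\mu=0$, although both parts can be
arbitrarily large and $\varphi$ is unbounded.

\medskip
The two parameters are defined through reachability. The next lemma connects them
with induced subgraphs.

\begin{lemma}\label{lem:induced}
If $\varphi(G)\ge s$, then $s\Lambda$ is an induced subgraph of $G$. If
$\mu(G)\ge3s$, then $s(\Lambda+Q_j)$ is an induced subgraph of $G$ for some
$j\in\{1,2,3\}$.
\end{lemma}

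\begin{proof}
Call $\suc[T]\cap\pre[T]$ the \emph{hull} of a triple $T$. By transitivity,
separated triples have separated hulls, and no arc joins two separated sets. It
therefore suffices to find an induced $\Lambda$ in the hull of each fork, and an
induced $Q_1$, $Q_2$, or $Q_3$ in the hull of each funnel.

For a fork $\{r,a,b\}$, choose a $\succeq$-minimal common predecessor $r'$ of $a$ and
$b$ in the hull. There are arcs $(r',a')$ and $(r',b')$ with $a'\succeq a$ and
$b'\succeq b$, and $a',b'$ lie in the hull. If $a'$ and $b'$ were comparable, the
larger one would dominate both $a$ and $b$. As $a$ and $b$ are incomparable, it would
be a common predecessor below $r'$. So $\{r',a',b'\}$ induces $\Lambda$.

For a funnel $\{u,w,z\}$ with $u,w$ incomparable, the same argument with all arcs
reversed gives $Q_1$. If $u\succ w\succ z$, take a path from $u$ through $w$ to $z$.
Its first three vertices induce $Q_2$ or $Q_3$.
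\end{proof}

Two of our reductions start from the following problem, which is
NP-complete~\cite{bks}.

\medskip
\noindent\textsc{Balanced 3-SAT}:

\noindent\textbf{Input:} A CNF formula in which every clause has three literals and
every literal occurs exactly twice.

\noindent\textbf{Question:} Is the formula satisfiable?

\section{Hardness for two and three agents}\label{sec:hard}

A \emph{$\Lambda$-forest} is an induced subgraph of some $s\Lambda$. Its components
are single vertices, single arcs, and copies of $\Lambda$. We begin by showing that
the two-agent algorithm of~\cite{source} for unions of out-stars has no extension to
three agents unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:hard3}
\MINSUM{} is NP-complete for three agents whose graphs are $\Lambda$-forests.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Balanced 3-SAT} with $\nu$ variables and $m$ clauses.
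Each variable is an item of $G_1$ and $G_2$, and each clause is an item of all three
graphs. Consider the $j$th literal of a clause $c$, where $j\in\{1,2,3\}$, and let
$x$ be its variable. Put $\alpha=1$ if the literal is positive and $\alpha=2$
otherwise.
\begin{itemize}
\item If $\alpha=j$, add the arc $(x,c)$ to $G_j$.
\item If $\alpha\ne j$, let $\beta$ be the third agent and create two new items $y$
and $o$. Add $(x,o)$ to $G_\alpha$, $(y,o)$ to $G_\beta$, and $(y,c)$ to $G_j$. We
call this a \emph{link}.
\end{itemize}
Let $p$ be the number of links. In each graph that contains it, a variable is a
source of out-degree two, an item $y$ is a source of out-degree one, and an item $c$
or $o$ is a sink with one predecessor. So the graphs are $\Lambda$-forests.

Call a sink \emph{useful} if it is held by an agent who does not hold its predecessor
in her graph. The total satisfaction is three for each allocated variable, plus two
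for each allocated item $y$, plus one for each useful sink. It is therefore at most
$U=3\nu+3p+m$, with equality exactly when all sources are allocated and all sinks
are useful. Set $d=\sum_i|V_i|-U$.

Suppose first that the formula has a satisfying assignment. Give the true variables
to agent~2 and the false ones to agent~1. In the notation above, a literal is then
true exactly when $\alpha$ does not hold $x$. In the link of a true literal, give $y$
to $\beta$ and $o$ to $\alpha$. In the link of a false literal, give $y$ to $j$ and
$o$ to $\beta$. Give each clause to an agent $j$ such that its $j$th literal is true.
All sinks are useful, so $U$ is attained.

Conversely, suppose that $U$ is attained, and set a variable to true if agent~2 holds
it. Let agent $j$ hold the clause $c$, and consider the $j$th literal of $c$. If
$\alpha=j$, then $\alpha$ does not hold $x$, because $c$ is useful. If $\alpha\ne j$,
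then $j$ does not hold $y$, so $\beta$ does. Since $o$ is useful, $\alpha$ holds $o$
and does not hold $x$. In both cases the literal is true.
\end{proof}

For the min-max objective two agents suffice. We encode \textsc{Clique} by a closed
set of prescribed size, as in the hardness proof for precedence-constrained
knapsack~\cite{jn}.

\begin{theorem}\label{th:hardmax}
\MINMAX{} is NP-complete for two agents whose graphs are $\Lambda$-forests.
\end{theorem}

\begin{proof}
Let $F$ be an undirected graph in which we seek a clique on $q$ vertices. We may
assume $2\le q\le|V(F)|$ and $\binom q2\le|E(F)|$. Put $M=|E(F)|+1$ and build an
auxiliary digraph $D$. Each vertex of $F$ becomes a directed cycle on $M$ nodes. Each
edge of $F$ becomes one node, with an arc into the cycle of each of its endpoints.
Different edges enter a cycle at different nodes. All in- and out-degrees in $D$ are
at most two.

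A node set is \emph{closed} if no arc leaves it. A closed set consists of some $q'$
whole cycles and of $e'<M$ edges of $F$ between the corresponding vertices, and its
size is $q'M+e'$. Hence $F$ has a clique on $q$ vertices if and only if $D$ has a
closed set of size $t=qM+\binom q2$.

Let $N=|V(D)|$, so that $t\le N$. Create $N-t$ further nodes of \emph{type}~1 and $t$
of type~2. All $2N$ nodes are items, and they are sources in both preference graphs.
For each arc $(u,v)$ of $D$, create an item $a$, and add $(v,a)$ to $G_1$ and $(u,a)$
to $G_2$. For each node $v$ of type $i$, create an item $a$, add $(v,a)$ to $G_i$,
and add $a$ to the other graph as an isolated vertex. Both graphs are
$\Lambda$-forests. Set $d=N$.

Each of the $2N$ nodes is dominated by at most one agent. So the bound $d$ is met if
and only if each agent holds exactly $N$ nodes and both agents dominate every item
$a$. Given a division of the nodes, the last condition can be achieved if and only
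if every $a$ is already dominated by at least one agent, since $a$ can then go to the
other. If $X$ is the node set of agent~1, this says that $X\cap V(D)$ is closed and
that $X$ contains all nodes of type~1 and none of type~2. For such a set, $|X|=N$ is
equivalent to $|X\cap V(D)|=t$.
\end{proof}

For total dissatisfaction with two agents, we need one further type of component.
Any of $Q_1,Q_2,Q_3$ will do.

\begin{theorem}\label{th:hard2}
For each $j\in\{1,2,3\}$, \MINSUM{} is NP-complete for two agents whose graphs are
disjoint unions of a $\Lambda$-forest and copies of $Q_j$.
\end{theorem}

\begin{proof}
Start from \textsc{Balanced 3-SAT}. Replace each clause
$\ell_1\vee\ell_2\vee\ell_3$ whose literals all have the same sign by
$(\ell_1\vee\ell_2\vee\neg t)\wedge(t\vee\ell_3)$, where $t$ is the literal of that
sign of a new variable. This preserves satisfiability, and each literal occurs at
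most twice. Every clause now consists of two literals $\ell,\ell'$ of one sign and
at most one literal $\ell''$ of the other. Let there be $\nu$ variables and $m$
clauses.

Each variable is a source in both graphs. We associate positive literals with
agent~1 and negative literals with agent~2. For a clause, let $\alpha$ be the agent
of $\ell,\ell'$ and let $\beta$ be the other agent. Let $x,x',x''$ be the variables
of $\ell,\ell',\ell''$. Add new items $o,o',o'',y,y'$ to both graphs, with arcs
\[
(x,o),\ (x',o')\ \text{ in }G_\alpha,\qquad
(y,o),\ (y',o'),\ (x'',o'')\ \text{ in }G_\beta .
\]
The last arc is omitted if $\ell''$ is absent. The remaining arcs depend on $j$.
\begin{itemize}
\item For $j=1$, add $(y,o'')$ and $(y',o'')$ to $G_\alpha$.
\item For $j\in\{2,3\}$, add $(y,y')$ and $(y',o'')$ to $G_\alpha$, and also
$(y,o'')$ if $j=3$. Create one more item $g$, which is isolated in $G_\alpha$, and
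add $(y,g)$ to $G_\beta$.
\end{itemize}
The set $\{y,y',o''\}$ forms a component $Q_j$ of $G_\alpha$, and all components not
of this form are induced subgraphs of $\Lambda$. Set $d=\nu+2m$.

Charge each item with the number of agents who do not dominate it. Each variable has
charge at least one. The \emph{helper items} of a clause, namely $y$, $y'$ and (if
present) $g$, have total charge at least two. For $j=1$ this holds because $y$ and
$y'$ are sources in both graphs. For $j\in\{2,3\}$, the common source $y$ has charge
at least one. If $\alpha$ holds $y$, then each agent can dominate $g$ only by holding
it. Otherwise the same is true of $y'$.

Suppose that the total dissatisfaction is at most $d$. Then all variables are
allocated, and both agents dominate all items $o,o',o''$. Call a literal true if its
agent holds its variable. If a clause had no true literal, $\alpha$ would have to
hold $o$ and $o'$, and $\beta$ would have to hold $o''$. To dominate $o$ and $o'$,
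agent $\beta$ would also need $y$ and $y'$. But then $\alpha$ would not dominate
$o''$. So the formula is satisfied.

Conversely, given a satisfying assignment, allocate each variable to the agent of its
true literal. In each clause choose a true literal and use the following table,
ignoring $g$ when $j=1$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|l}
true literal & $\alpha$ receives & $\beta$ receives & items of nonzero charge\\
\hline
$\ell$ & $y,o',g$ & $y',o,o''$ & $y,y'$ if $j=1$; otherwise $y,g$\\
$\ell'$ & $y',o,g$ & $y,o',o''$ & $y,y'$\\
$\ell''$ & $o,o',o'',g$ & $y,y'$ & $y,y'$
\end{tabular}
\end{center}
Each item in the last column has charge one, so the total dissatisfaction is $d$.
\end{proof}

\section{Packing, covering, and containers}\label{sec:containers}

This section concerns a single preference graph $G$ with at most $n$ vertices.
Throughout, $s\ge2$ is an integer with $\mu(G)<s$. This holds in particular when
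$\varphi(G)<s$. All constants hidden in $O(\cdot)$ are absolute.

We first recall some facts about set systems. A set $X$ of points is
\emph{shattered} if each of its subsets is a \emph{trace} $X\cap Z$ of some member
$Z$ of the system. The \emph{VC-dimension} is the largest size of a shattered set.
Consider a finite system of VC-dimension at most $D\ge1$, a probability distribution
on its points, and $0<\eps\le1/2$.
\begin{itemize}
\item \emph{Sauer--Shelah lemma} (see~\cite[Ch.~10]{matousek}). There are at most
$(eq/D)^D$ traces on any set of $q\ge D$ points.
\item \emph{$\eps$-net theorem} (\cite{hw}, in the form
of~\cite[Ch.~10]{matousek}). Some set of $O(D\eps^{-1}\log(1/\eps))$ points meets
every member of probability at least $\eps$.
\item \emph{$\eps$-approximation theorem}~\cite{vc}. There is a nonempty list of
$O(D\eps^{-2}\log(D/\eps))$ points such that, for every member, the fraction of
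entries lying in it differs from its probability by at most $\eps$.
\end{itemize}
Lists may contain repetitions, and entries are counted with multiplicity.

\begin{lemma}\label{lem:vc}
The systems $\{\suc[v]:v\in V(G)\}$ and $\{\pre[v]:v\in V(G)\}$ have VC-dimension
less than $5s$.
\end{lemma}

\begin{proof}
Suppose that the first system shatters a set $X$ of size $5s$, and call
$X\cap\suc[v]$ the trace of $v$. Distinct vertices $x,x'\in X$ are incomparable,
since $x\succ x'$ would prevent $\{x\}$ from being a trace. So each $x\in X$ has
trace $\{x\}$. For distinct $a,b\in X$, choose a vertex $v_{ab}$ with trace
$\{a,b\}$.

Divide $X$ into $s$ blocks of the form $\{a,b,z,c,c'\}$. Each block gives a fork
$\{v_{ab},a,b\}$ and a funnel $\{v_{zc},v_{zc'},z\}$. Vertices from different triples
have disjoint nonempty traces, whereas comparable vertices have nested traces. The
$2s$ triples are therefore pairwise separated, contradicting $\mu(G)<s$.

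For the second system use the same construction with traces $X\cap\pre[v]$. Now
$\{a,b,v_{ab}\}$ is a funnel. The triple $\{z,v_{zc},v_{zc'}\}$ is a fork, because
the traces of $v_{zc}$ and $v_{zc'}$ are not nested.
\end{proof}

A vertex \emph{hits} a triple if it dominates at least one of its vertices. A set
hits a triple if one of its members does. The next lemma says that a family of
triples can either be hit by a few vertices, or has a short sample of which no
relevant vertex hits a large part.

\begin{lemma}\label{lem:alternative}
Let $S\subseteq V(G)$, let $\mathcal T$ be a family of triples contained in
$\suc[S]$, and let $0<\eps\le1/2$. At least one of the following holds.
\begin{enumerate}[(i)]
\item Some $R\subseteq S$ of size $O(s\eps^{-1}\log(1/\eps))$ hits every member of
$\mathcal T$.
\item There is a list of $m$ members of $\mathcal T$, where
$1\le m=O(s\eps^{-2}\log(s/\eps))$, such that every vertex of $\suc[S]$ hits at most
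$\eps m$ entries.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mathcal T$ is empty, take $R=\emptyset$. Otherwise consider two set systems. The
first has point set $S$ and members $S\cap\pre[T]$ for $T\in\mathcal T$. The second
has point set $\mathcal T$ and members $\{T\in\mathcal T:x\text{ hits }T\}$ for
$x\in S$. Put $D=5s$. By Lemma~\ref{lem:vc} and the Sauer--Shelah lemma, the two
systems have at most $(eq/D)^{3D}$ and $(3eq/D)^D$ traces, respectively, on $q\ge D$
points. Both numbers are below $2^q$ once $q/D$ exceeds an absolute constant. So both
systems have VC-dimension $O(s)$.

Apply the minimax theorem to the $0/1$ matrix that records which vertices of $S$ hit
which members of $\mathcal T$. If its value is at least $\eps/2$, some distribution
on $S$ hits each triple with probability at least $\eps/2$. An $(\eps/2)$-net for the
first system then gives~(i).

Otherwise there is a distribution on $\mathcal T$ under which each $x\in S$ hits a
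random triple with probability at most $\eps/2$. An $(\eps/2)$-approximation for the
second system is a list of which each $x\in S$ hits at most an $\eps$-fraction. If
$x\succeq x'$, then every triple hit by $x'$ is hit by $x$. The bound thus extends to
$\suc[S]$, which gives~(ii).
\end{proof}

\begin{lemma}\label{lem:packing}
Consider a list of $q\ge1$ triples such that each vertex occurring in the list hits
at most $h$ entries. Then at least $q/(6h)$ entries are pairwise separated.
\end{lemma}

\begin{proof}
Join two positions of the list by an edge if one of the two triples hits the other.
Each vertex hits its own entry, so each entry hits at most $3(h-1)$ others. The
resulting graph has average degree at most $6(h-1)$. By Tur\'an's theorem it has an
independent set of size at least $q/(6h-5)$, and nonadjacent entries are separated.
\end{proof}

Together the two lemmas give a statement of Erd\H{o}s--P\'osa type.

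\begin{coro}\label{cor:ep}
Let $\mu(G)<s$ and $S\subseteq V(G)$. Let $\mathcal T$ be a family of triples in
$\suc[S]$ with no $s$ pairwise separated members. Then some $R\subseteq S$ of size
$O(s^2\log s)$ hits every member of $\mathcal T$.
\end{coro}

\begin{proof}
Apply Lemma~\ref{lem:alternative} with $\eps=1/(6s)$. In case~(ii),
Lemma~\ref{lem:packing} would give at least $m/(6\eps m)=s$ pairwise separated
members.
\end{proof}

\begin{definition}
A \emph{container} of $G$ is a pair $(R,W)$ of vertex sets with
\[
W\cap\suc[R]=\emptyset\qquad\text{and}\qquad\suc[W]\subseteq W\cup\suc[R].
\]
It \emph{captures} a set $S$ if $R\subseteq S\subseteq W\cup\suc[R]$. A family of
containers is \emph{complete} if every $S\subseteq V(G)$ is captured by one of its
members.
\end{definition}

In the algorithms, $R$ is the part of a bundle that is guessed and $W$ is the part of
the graph in which decisions remain.

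\begin{theorem}\label{th:containers}
Let $s\ge2$.
\begin{enumerate}[(a)]
\item If $\varphi(G)<s$, one can compute in time $n^{O(s^2\log s)}$ a complete family
of containers $(R,W)$ in which every $W$ is fork-free.
\item If $\mu(G)<s$, one can compute in time $n^{O(s^3\log s)}$ a complete family of
containers $(R,W)$ in which every $W$ is fork-free or funnel-free.
\end{enumerate}
\end{theorem}

\begin{proof}
For a vertex set $R$ define
\[
W_R=\{x\notin\suc[R]:\ \suc[x]\setminus\suc[R]\text{ is a chain}\}.
\]
Then $(R,W_R)$ is a container and $W_R$ is fork-free. Suppose that $R\subseteq S$
hits every fork in $\suc[S]$. Then $(R,W_R)$ captures $S$. Indeed, a vertex of $S$
outside $W_R\cup\suc[R]$ would have two incomparable successors outside $\suc[R]$,
and would form with them a fork not hit by $R$.

If $\varphi(G)<s$, Corollary~\ref{cor:ep} provides such a set $R$ of size
$O(s^2\log s)$ for every $S$. Listing $(R,W_R)$ for all $R$ up to this size
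proves~(a).

For~(b), put $\eps=1/(9s)$. With this choice the set in
Lemma~\ref{lem:alternative}(i) has size $O(s^2\log s)$ and the list in~(ii) has
length $O(s^3\log s)$.

\smallskip\noindent\emph{Construction.}
Let $b=O(s^3\log s)$ be at least the sum of these two bounds and the bound in
Corollary~\ref{cor:ep}. We output $(R,W_R)$ for every $R$ with $|R|\le b$. In
addition, for each such $R$ and each list $\mathcal F$ of $m\le b$ forks, we do the
following. Let $Y$ be the set of all $x\notin\suc[R]$ such that
\begin{enumerate}[(1)]
\item $x$ hits at most $\eps m$ entries of $\mathcal F$, and
\item $\suc[x]\setminus\suc[R]$ contains no chain of three vertices.
\end{enumerate}
Both conditions pass from a vertex to its successors, so $(R,Y)$ is a container. Call
a vertex of $Y$ \emph{upper} if it has a successor in $Y$, and \emph{lower}
otherwise. By~(2), upper vertices have no predecessors in $Y$. Thus $u\succ z$ with
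$u,z\in Y$ is possible only if $u$ is upper and $z$ is lower.

Let $\Gamma$ be the undirected graph on the upper vertices in which two vertices are
adjacent if they have a common successor in $Y$. If $\Gamma$ has an induced matching
with $s$ edges, which can be tested in time $n^{O(s)}$, discard the pair
$(R,\mathcal F)$. Otherwise $\Gamma$ has $n^{O(s)}$ maximal independent
sets~\cite{alekseev,balasyu}, and these can be listed in polynomial time per
set~\cite{tsukiyama}. For each maximal independent set $Z$, let $W$ consist of $Z$ and
all lower vertices, and output $(R,W)$. This is a container, since the vertices of
$Y\setminus W$ have no predecessors in $Y$. The set $W$ is funnel-free because $Z$ is
independent. The total time is $n^{O(b)}$.

\smallskip\noindent\emph{Completeness.}
Fix $S$ and apply Lemma~\ref{lem:alternative} to the family of all forks in
$\suc[S]$. In case~(i), some $(R,W_R)$ captures $S$. So assume case~(ii), and let
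$\mathcal F$ be the resulting list, of length $m$. For each entry pick a vertex of
$S$ that dominates its top vertex. This gives $R_0\subseteq S$ with $|R_0|\le m$ such
that all entries lie in $\suc[R_0]$. Let $Y_0$ be the set of vertices outside
$\suc[R_0]$ that satisfy~(1). By the choice of $\mathcal F$,
\[
\suc[S]\setminus\suc[R_0]\subseteq Y_0 .
\]

We claim that $Y_0$ does not contain $s$ pairwise separated funnels. Suppose it does.
Their $3s$ vertices together hit at most $3s\eps m=m/3$ entries of $\mathcal F$.
Apply Lemma~\ref{lem:packing} with $h=\eps m$ to the remaining entries. We obtain at
least
\[
\frac{2m/3}{6\eps m}=s
\]
pairwise separated forks, none of which is hit by the funnels. Nor does a vertex of
these forks dominate a vertex of the funnels, because the forks lie in $\suc[R_0]$
and the funnels lie outside it. This contradicts $\mu(G)<s$ and proves the claim.

By the claim and Corollary~\ref{cor:ep}, some $R_1\subseteq S$ of size $O(s^2\log s)$
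hits all funnels in $\suc[S]\setminus\suc[R_0]$. Put $R=R_0\cup R_1$, so $|R|\le b$,
and consider $Y$ and $\Gamma$ for the pair $(R,\mathcal F)$. The set
$I=\suc[S]\setminus\suc[R]$ is funnel-free, and in particular has no chain of three
vertices. Since $\suc[x]\setminus\suc[R]\subseteq I$ for $x\in I$, we get
$I\subseteq Y\subseteq Y_0$.

Suppose that $u_1w_1,\dots,u_sw_s$ is an induced matching in $\Gamma$, and let
$z_j\in Y$ be a common successor of $u_j$ and $w_j$. For $l\ne j$, neither $u_l$ nor
$w_l$ dominates $z_j$, as it would then be adjacent to $u_j$. In particular the $z_j$
are distinct. Distinct upper vertices are incomparable, and so are distinct lower
vertices. Hence the funnels $\{u_j,w_j,z_j\}$ are pairwise separated, contrary to the
claim. The pair $(R,\mathcal F)$ is therefore not discarded.

Finally, the upper vertices in $I$ are independent in $\Gamma$. A common successor in
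$Y$ of two of them would lie in $I$ and complete a funnel there. Extend them to a
maximal independent set $Z$. The corresponding set $W$ contains $I$, so $(R,W)$
captures $S$.
\end{proof}

\section{Preference graphs of bounded fork number}\label{sec:forks}

We return to instances with $k$ agents. Choose a container $(R_i,W_i)$ of each $G_i$
such that the sets $R_i$ are pairwise disjoint. An item is \emph{free} if it lies in
none of the $R_i$. A \emph{completion} consists of pairwise disjoint sets
$X_i\subseteq W_i$ of free items. Its \emph{cost} for agent $i$ is
$c_i=|W_i\setminus\suc_i[X_i]|$. By the definition of a container, the allocation
$\pi(i)=R_i\cup X_i$ satisfies
\begin{equation}\label{eq:cost}
\delta_\pi(i)=c_i+\bigl|V_i\setminus(W_i\cup\suc_i[R_i])\bigr| .
\end{equation}
The last term does not depend on the completion.

If the containers range over complete families, then every profile arises in this
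way. To see this, take an allocation $\pi$ and containers that capture its bundles.
The sets $R_i\subseteq\pi(i)$ are pairwise disjoint, and $X_i=\pi(i)\cap W_i$ defines
a completion with $\suc_i[R_i\cup X_i]=\suc_i[\pi(i)]$. It therefore suffices to
optimize over completions, for each choice of containers.

When all $W_i$ are fork-free, completions are described by matchings in a bipartite
graph $H$. Its left side has a node $(i,x)$ for each agent $i$ and each $x\in W_i$.
Its right side has the free items and a \emph{token} $[i,x]$ for each left node. The
node $(i,x)$ is joined
\begin{itemize}
\item to its own token $[i,x]$, by an edge of \emph{color} $i$;
\item to the item $x$, if $x$ is free;
\item to the token $[i,y]$ of every parent $y$ of $x$ in $W_i$.
\end{itemize}
Edges of the last two kinds have no color. A matching is \emph{full} if it covers the
left side.

\begin{lemma}\label{lem:matching}
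Let all $W_i$ be fork-free. For each completion with costs $c_1,\dots,c_k$ there is a
full matching with exactly $c_i$ edges of color $i$ for all $i$. Conversely, a full
matching with $c_i$ edges of color $i$ yields, in polynomial time, a completion of
cost at most $c_i$ for every $i$.
\end{lemma}

\begin{proof}
Given a completion, match $(i,x)$ to its own token if $x\notin\suc_i[X_i]$, and to
the item $x$ if $x\in X_i$. In the remaining case, \eqref{eq:parent} gives a parent
$y\in\suc_i[X_i]$, and we match $(i,x)$ to $[i,y]$. No item is used twice, since the
$X_i$ are disjoint. No token is used twice, since a dominated $y$ does not use its
own token and has at most one child.

Given a full matching, let $X_i$ consist of the items matched to nodes of agent $i$.
We show by induction from the top of $W_i$ that $x\in\suc_i[X_i]$ whenever $(i,x)$ is
not matched to its own token. This is clear if $(i,x)$ is matched to $x$. If it is
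matched to the token of a parent $y$, then $(i,y)$ is not matched to its own token.
So $y$ is dominated, and hence so is $x$.
\end{proof}

For the min-max objective we must control every color separately. This leads to the
following problem of Papadimitriou and Yannakakis~\cite{py}, which is in
RP~\cite{mvv}.

\medskip
\noindent\BEM:

\noindent\textbf{Input:} A bipartite graph with red and blue edges, and an integer
$\rho$.

\noindent\textbf{Question:} Is there a perfect matching with exactly $\rho$ red
edges?

\begin{theorem}\label{th:forks}
Let $s\ge2$ and suppose that $\varphi(G_i)<s$ for all $k$ agents.
\begin{enumerate}[(a)]
\item \MINSUM{} can be solved in time $n^{O(ks^2\log s)}$.
\item Within the same time bound, all Pareto-optimal profiles, each with an
allocation attaining it, can be computed with an oracle for \BEM. Without the oracle
they can be computed by a randomized algorithm with success probability at least
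$1/2$. In particular, \MINMAX{} can be decided in this time with one-sided error.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute the families of Theorem~\ref{th:containers}(a). Go through the
$n^{O(ks^2\log s)}$ choices of containers with pairwise disjoint $R_i$, and build $H$
for each choice. By Lemma~\ref{lem:matching}, a full matching with the fewest colored
edges gives a completion of minimum total cost. Finding it is an assignment problem,
and (a) follows from~\eqref{eq:cost}.

For~(b), balance the sides of $H$ by adding left nodes joined to the whole right side
by uncolored edges. Every full matching then extends to a perfect one. Give weight
$(n+1)^{i-1}$ to the edges of color $i$ and weight zero to the others. There are at
most $n$ edges of each color, so the weight of a matching determines all its color
counts. Following~\cite{py}, replace each edge of weight $w\ge1$ by a path with
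$2w-1$ edges, alternately red and blue and starting with red. Make the edges of weight
zero blue. The new graph is bipartite and has size $n^{O(k)}$. Its perfect matchings
correspond to those of the old graph, with the number of red edges equal to the
weight.

For each vector in $\{0,\dots,n\}^k$, the oracle thus tells us whether some full
matching has these color counts. If so, we find one by deleting edges one at a time,
and record the resulting allocation. By Lemma~\ref{lem:matching}, every profile is
componentwise at least some recorded profile. The minimal recorded profiles are
therefore exactly the Pareto-optimal ones.

Without the oracle, use the algorithm of~\cite{mvv}, repeated often enough that all
its answers are correct with probability at least $1/2$. We record only allocations
that have been checked, so a no-instance of \MINMAX{} is never accepted.
\end{proof}

\section{Two agents and bounded mixed number}\label{sec:two}

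With two agents we can also handle funnel-free containers. The case of two
funnel-free sets is essentially the result of~\cite{source} on unions of out-stars,
and we use the exchange idea from there. The new case combines a funnel-free set with
a fork-free one.

\begin{lemma}\label{lem:two}
Let $k=2$ and let each of $W_1,W_2$ be fork-free or funnel-free. Then a completion
minimizing $c_1+c_2$ can be found in polynomial time.
\end{lemma}

\begin{proof}
If both sets are fork-free, use Lemma~\ref{lem:matching}. By symmetry we may now
assume that $W_1$ is funnel-free. In a funnel-free set $W_i$, call a vertex a
\emph{center} if it has a successor in $W_i$. Centers have no predecessors in $W_i$.
Every other vertex has at most one, and that predecessor is a center. Taking a
non-center away from agent $i$ raises $c_i$ by at most one. On the other hand, giving
either agent a vertex of her set that she does not yet dominate lowers her cost by at
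least one.

\smallskip\noindent\emph{Case 1: $W_2$ is funnel-free.}
We may assume that every free item of $W_1\cup W_2$ is allocated, so a free item
lying in only one set goes to the corresponding agent. By the remarks above, we may
also assume that a free item that is a center in exactly one set goes to the agent of
that set. The free items left are common centers and common non-centers.

For each free common center $z$, let $\xi_z=1$ if it goes to agent~1 and $\xi_z=0$ if
it goes to agent~2. For a non-center $v\in W_i$, let $m_i(v)=0$ if $X_i$ contains a
predecessor of $v$, and $m_i(v)=1$ otherwise. Then $m_1(v)$ is a constant or some
$1-\xi_z$, and $m_2(v)$ is a constant or some $\xi_{z'}$.

The allocation of a free common non-center $v$ affects no other item. When allocated
in the best way, it contributes $m_1(v)m_2(v)$ to $c_1+c_2$. The contribution of any
other item to either cost depends on at most one variable. We must therefore minimize
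a sum of one-variable terms and terms $(1-\xi_z)\xi_{z'}$. This is a minimum cut
problem: the variables of value one form the source side, the term
$(1-\xi_z)\xi_{z'}$ is a unit arc from $z'$ to $z$, and one-variable terms are arcs at
the source or the sink.

\smallskip\noindent\emph{Case 2: $W_2$ is fork-free.}
Let $L$ be the set of free items of $W_2$ that are not centers of $W_1$. If agent~2
does not dominate some $v\in L$, moving $v$ to $X_2$ does not increase $c_1+c_2$.
Hence in some optimal completion she dominates all of $L$.

Let $D$ be the set of vertices of $W_2$ that have a predecessor in $L$ with respect
to $G_2$, and put $W_2'=W_2\setminus D$. Consider the \emph{reduced problem}, in
which $W_2$ is replaced by $W_2'$ and agent~2 is required to dominate $L\cap W_2'$.
The maximal elements of $L$ lie in $W_2'$. So any solution of the reduced problem
dominates $D$, and is a completion of the same cost. Conversely, no vertex of $D$
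dominates a vertex of $W_2'$. So a completion in which agent~2 dominates $L$ becomes
a solution of the reduced problem, of the same cost, when $D$ is removed from $X_2$.
It thus suffices to solve the reduced problem.

Form a digraph on $W_1\cup W_2'$ with an arc from each vertex to its parent in $W_1$
and an arc to its child in $W_2'$, whenever these exist. No vertex $v$ has both arcs.
Such a vertex would lie in $W_1\cap W_2$, so it would belong to neither $R_1$ nor
$R_2$ and would be free. Having a parent in $W_1$, it would not be a center. Thus
$v\in L$, and all its successors in $W_2$ would lie in $D$, a contradiction. All
out-degrees are therefore at most one. Each component of the underlying undirected
graph has at most one cycle, so this graph has treewidth at most two.

Now give each vertex a label that specifies its owner (agent~1, agent~2, or nobody).
For each of the sets $W_1,W_2'$ containing the vertex, the label also specifies a
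mark, which is ``missed'', ``held'', or the name of a parent in that set. We impose
the following conditions.
\begin{itemize}
\item An agent owns only free items of her own set, and a vertex is marked ``held''
for her only if she owns it.
\item A parent named in a mark is not marked ``missed'' in the same set.
\item No vertex of $L\cap W_2'$ is marked ``missed'' in $W_2'$.
\end{itemize}
By~\eqref{eq:parent}, each solution of the reduced problem has such a labeling in
which exactly the undominated vertices are missed. In any such labeling, following
the named parents shows that a vertex that is not missed is dominated. So the
optimum is the least number of marks ``missed''. Each vertex has $O(n^2)$ possible
labels, and each condition involves one vertex or two adjacent vertices. Dynamic
programming over a tree decomposition of width two finds the minimum in polynomial
time.
\end{proof}

\begin{theorem}\label{th:two}
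For two agents with $\mu(G_1),\mu(G_2)<s$, where $s\ge2$, \MINSUM{} can be solved in
time $n^{O(s^3\log s)}$.
\end{theorem}

\begin{proof}
Compute the families of Theorem~\ref{th:containers}(b). Apply Lemma~\ref{lem:two} to
every pair of containers with $R_1\cap R_2=\emptyset$, and return the best of the
resulting allocations. It is optimal by~\eqref{eq:cost} and completeness.
\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $s\Lambda\notin\mathcal G$, then all graphs in $\mathcal G$ have fork number less
than $s$, by Lemma~\ref{lem:induced} and heredity. Theorem~\ref{th:forks} gives the
algorithms in (a) and~(c). If there is no such $s$, then $\mathcal G$ contains every
$\Lambda$-forest. Theorems~\ref{th:hard3} and~\ref{th:hardmax} then give hardness for
three and two agents, respectively. For larger $k$, add agents who each want a single
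new item.

If none of the graphs $s(\Lambda+Q_j)$ is in $\mathcal G$, then $\mu<3s$ on
$\mathcal G$ by Lemma~\ref{lem:induced}, and Theorem~\ref{th:two} applies. If there is
no such $s$, then some $j$ satisfies $s(\Lambda+Q_j)\in\mathcal G$ for infinitely many
$s$. By heredity, $\mathcal G$ contains all graphs used in Theorem~\ref{th:hard2} for
this $j$. This proves~(b).
\end{proof}

\section{Parameterized complexity and derandomization}\label{sec:limits}

The min-max algorithm has $k$ in the exponent and uses random bits. We show that
both features are tied to standard barriers, already for fork number zero. It is
convenient to work with \emph{extended instances}. In these, some items are
\emph{blocked} and may not be allocated, and each agent $i$ has her own bound
$d_i\in\{0,\dots,n\}$ on her dissatisfaction.

\begin{lemma}\label{lem:block}
An extended instance with $k$ agents can be transformed in polynomial time into an
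equivalent instance of \MINMAX{} with $k+2$ agents, without adding arcs.
\end{lemma}

\begin{proof}
Let $n$ be the original number of items and set $d=n$. Add new blocked items until
there are exactly $2n$ blocked items, of which at least $n$ are new. Add $n-d_i$ of
the new items to $G_i$ as isolated vertices. Introduce two more agents whose graphs
consist of the $2n$ blocked items and no arcs. These two agents meet the bound $d$
exactly when each holds $n$ of the blocked items, which leaves none for anyone else.
For an original agent $i$, the bound $d$ is then equivalent to the bound $d_i$ in her
original graph.
\end{proof}

\begin{theorem}\label{th:w1}
\MINMAX{} is W[1]-hard with respect to $k$, even if the union of all preference
graphs is a disjoint union of paths and so has treewidth at most one.
\end{theorem}

\begin{proof}
Bin packing with unary sizes is W[1]-hard with respect to the number $b$ of
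bins~\cite{jkms}. Let $C$ be the capacity. Rejecting if the total size exceeds $bC$,
and otherwise adding objects of size one, we may assume that the total size is
exactly $bC$. Represent each object of size $a$ by a path on $a$ items, all but the
first of which are blocked. Give each of $b$ agents the disjoint union of these paths
and the bound $(b-1)C$. The satisfaction of an agent is the total size of the objects
whose first items she holds. All bounds are met exactly when each agent receives
total size $C$. Now apply Lemma~\ref{lem:block}.
\end{proof}

\begin{theorem}\label{th:em}
The following statements are equivalent.
\begin{enumerate}[(1)]
\item \BEM{} is in P.
\item For all fixed $k$ and $s$, \MINMAX{} with $k$ agents and graphs of fork number
less than $s$ is solvable in deterministic polynomial time.
\item \MINMAX{} with $16$ agents whose graphs are in-forests is solvable in
deterministic polynomial time.
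\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:forks}(b) shows that (1) implies~(2), and (3) is a special case
of~(2). Assume~(3), and take an instance of \BEM{} with $r$ red edges and target
$\rho\in\{0,\dots,r\}$. We may assume that its sides are nonempty and of equal size.

We may also assume maximum degree three. A vertex of larger degree can be split into
two, one of which keeps two of its edges and the other the rest, with both joined by
blue edges to a new vertex. This preserves the attainable numbers of red edges and
can be repeated.

Call the vertices on one side \emph{nodes} and those on the other \emph{goods}.
Replace each red edge $uv$, where $u$ is a node, by a path $u,v',u',v$ with a new good
$v'$ and a new node $u'$. Call the edges $uv'$ and $u'v'$ \emph{heavy}. A perfect
matching uses exactly one of the two, and using $uv'$ corresponds to using $uv$. So
the answer is yes if and only if some perfect matching has at least $\rho$ heavy edges
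at old nodes and at least $r-\rho$ at new nodes. In that case both bounds hold with
equality.

Let there now be $m$ nodes and $m$ goods, and put $\ell=m+1$. Each node shares a
neighbor with at most six others. We can therefore assign the old nodes to agents
$1,\dots,7$ and the new nodes to agents $8,\dots,14$ so that no two nodes of one agent
share a neighbor. Let agent $i$ have $m_i$ nodes.

For each node $u$ build an in-tree. It consists of a path on $\ell$ new blocked items
and one arc from each good $v$ adjacent to $u$. This arc enters the first item of the
path if $uv$ is heavy, and the second item otherwise. The graph of an agent is the
disjoint union of the in-trees of her nodes. Holding $t\ge1$ goods of one in-tree
gives satisfaction at most $\ell+t$ there. Holding just one gives $\ell+1$ if its edge
is heavy and $\ell$ otherwise.

Consider all vectors $(h_1,\dots,h_{14})$ of nonnegative integers with
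$h_1+\dots+h_7=\rho$ and $h_8+\dots+h_{14}=r-\rho$. For each, ask whether every agent
$i$ can get satisfaction at least $\ell m_i+h_i$. There are polynomially many
questions. Each is either trivially negative, because a demand exceeds $|V_i|$, or can
be answered using Lemma~\ref{lem:block} and~(3).

A perfect matching as above gives a positive answer to one of the questions.
Conversely, suppose that all demands in one question are met. The total satisfaction
is then at least $\ell m$. If some agent held no good in one of her in-trees, the
total would be at most $(m-1)\ell+m<\ell m$. So each node receives exactly one good,
and we obtain a perfect matching with at least $h_i$ heavy edges at the nodes of agent
$i$. This proves~(1).
\end{proof}

\section{Conclusion}

For a fixed number of agents, the hereditary classes on which minimizing
dissatisfaction is hard have a short description. Provided
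$\mathrm{RP}\ne\mathrm{NP}$, the $\Lambda$-forests form the only minimal hard class,
with one exception. Total dissatisfaction with two agents has three minimal hard
classes instead. On all remaining hereditary classes, a polynomial number of guesses
reduces the problem to matchings, minimum cuts, or dynamic programming on graphs of
treewidth two.

Some questions remain. We do not know the best bound in Corollary~\ref{cor:ep}, nor
the best dependence on $s$ in Theorems~\ref{th:forks} and~\ref{th:two}. It would also
be interesting to know which hereditary classes of bounded fork number make \MINSUM{}
fixed-parameter tractable in the number of agents. Interval orders are a natural
first case.

\end{document}
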